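\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}

\title{A short proof of metastability for a generalized viscosity approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorem of Firmino and Leu\c{s}tean on uniform rates of
metastability for the generalized viscosity approximation method in complete CAT(0) spaces. The iteration
follows an implicit path, and this path is uniformly close to a step function with an explicitly bounded
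number of steps. Counting the steps gives a rate that consists in iterating a single function.
The original rates and the strong convergence theorem follow from the same argument.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a complete CAT(0) space, $f:C\to C$ an $\alpha$-contraction,
where $\alpha\in[0,1)$, and $T_n:C\to C$ $(n\in\N)$ nonexpansive mappings. Given $(\alpha_n)\subseteq(0,1]$,
the iteration
\begin{equation}\label{genVAM}
x_0\in C,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T_nx_n
\end{equation}
is called in \cite{FL} the generalized Viscosity Approximation Method (genVAM).

For a single mapping this is Moudafi's method \cite{Mou}; see \cite{WP} for its convergence in CAT(0) spaces.
For constant $f$ it is the abstract Halpern-type Proximal Point Algorithm (abstract HPPA), analysed
quantitatively by Sipo\c{s} \cite{Sip}. Another iteration with a constant anchor was recently treated, in
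Hilbert spaces, by Dumitru and Leu\c{s}tean \cite{DL}.

Firmino and Leu\c{s}tean \cite[Theorem 5.4]{FL} computed a uniform rate of metastability for \eqref{genVAM}
when $(T_n)$ satisfies a resolvent-like condition from \cite{LNS}, and deduced strong convergence
\cite[Theorem 5.6]{FL}. They first treat the abstract HPPA \cite[Theorem 5.2]{FL}. This is done by comparing it
with an implicit sequence, applying to that sequence the quantitative form \cite{Koh,KL} of Browder's theorem
\cite{Bro}, and carrying the rate back with a result from \cite{LP}. They then pass to a general $f$ by a theorem
of Kohlenbach and Pinto \cite{KP}, which transforms rates of metastability by a nested recursion
on counterfunctions.

Our proof keeps only the comparison with an implicit sequence, which we apply to genVAM itself. The other
steps are replaced by one observation on the path $y_t=tf(y_t)+(1-t)Ty_t$, where $T=\lim T_n$.
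If the path stays in a ball of radius $r$ while $t$ runs through an interval, then this interval can be cut into
a bounded number of subintervals, on each of which the path stays in a ball of radius only slightly larger
than $\alpha r$ (Proposition~\ref{partition}). No counterfunction and no parameter sequence occurs in this
statement. Metastability follows from it by the pigeonhole principle. The only results used without proof
are Banach's contraction principle and the basic facts in Subsection~\ref{cat0}.

Several ingredients are known, and we reprove them. Lemma~\ref{halpern} is Halpern's inequality \cite{Hal},
extended to CAT(0) spaces by Kirk \cite{Kir}. The comparison \eqref{freeze} with a constant anchor is the idea of
Suzuki \cite{Suz}, and successive approximate anchors occur in its quantitative analysis
\cite[Section 3]{KP}, which is the work closest to Proposition~\ref{partition}.
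Lemma~\ref{tracking} condenses \cite[Subsection 3.3]{FL}, which builds on \cite{LP} and on Xu's lemma \cite{Xu}.
What we add is to choose the anchors for all $t$ at once, by means of partitions. This removes the need to
transform rates.

Section~\ref{sec-genVAM} contains the three estimates on which the proof rests. In Section~\ref{sec-meta} we deduce
the main theorem (Theorem~\ref{main}), its version for unbounded $C$, and strong convergence. Our rate holds under
the hypotheses of \cite[Theorem 5.4]{FL} and depends on the same data, but has a simpler form.
In Subsection~\ref{original} we check that the exact formulas of \cite[Theorems 5.2 and 5.4]{FL} also follow.
We do not discuss the separate results of \cite[Section 4]{FL} on asymptotic regularity.

Throughout, $\N^*=\N\setminus\{0\}$, $[m;n]=\{i\in\N\mid m\le i\le n\}$ and $0^0=1$. For $g:\N\to\N$ we write
$\tilde g(n)=n+g(n)$, $g^+(n)=\max_{i\le n}g(i)$, and $g^{(i)}$ for the $i$-fold composition of $g$.

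\section{Preliminaries}

\subsection{CAT(0) spaces}\label{cat0}

A geodesic space $(X,d)$ is CAT(0) if the distance between two points on a geodesic triangle never exceeds
the distance between the corresponding points on a Euclidean triangle with the same side lengths (a comparison
triangle). Geodesics are then unique. Let $tx+(1-t)y$ be the point of the segment $[x,y]$ at distance $t\,d(x,y)$
from $y$. For $s,t\in[0,1]$,
\begin{align}
d(tx+(1-t)y,\,sx+(1-s)y)&=|t-s|\,d(x,y),\label{geo}\\
d(tx+(1-t)y,\,tx'+(1-t)y')&\le t\,d(x,x')+(1-t)\,d(y,y');\label{conv}
\end{align}
see \cite[Proposition II.2.2]{BH} for \eqref{conv}. In particular, balls are convex.

\subsection{Quantitative notions and a counting lemma}

A real sequence $(a_n)$ tends to $a$ with rate $\varphi:\N\to\N$ if $|a_n-a|\le\frac1{k+1}$ whenever $n\ge\varphi(k)$.
A series $\sum a_n$ diverges with rate $\varphi$ if $\sum_{i=0}^{\varphi(n)}a_i\ge n$ for all $n$.
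A mapping $\Theta:\N\times\N^\N\to\N$ is a rate of metastability of $(x_n)$ if
\[
\forall k\in\N\ \forall g:\N\to\N\ \exists N\le\Theta(k,g)\ \forall i,j\in[N;\tilde g(N)]\
\left(d(x_i,x_j)\le\frac1{k+1}\right).
\]
A sequence with such a rate is Cauchy. Otherwise, for some $k$, we could choose $g$ so that every
$[N;\tilde g(N)]$ contains a pair violating the inequality.

Fix $(\alpha_n)\subseteq(0,1]$. By a \emph{partition} we mean a finite partition $\cP$ of $(0,1]$ into intervals,
singletons being allowed. A set $W\subseteq\N$ is \emph{$\cP$-homogeneous} if all $\alpha_n$ with $n\in W$ lie in
one member of $\cP$. We write $W\prec W'$ if $\alpha_j\le\alpha_i$ for all $i\in W$ and $j\in W'$.

\begin{lemma}\label{count}
If $\cP$ has at most $K$ members and $W_1\prec\dots\prec W_K$, then some $W_i$ is $\cP$-homogeneous.
\end{lemma}
\begin{proof}
Number the intervals $1,2,\ldots$ from right to left. If no $W_i$ is homogeneous, then, by induction on $i$,
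some $\alpha_n$ with $n\in W_i$ lies in an interval numbered at least $i+1$. This is impossible for $i=K$.
\end{proof}

\section{genVAM in CAT(0) spaces}\label{sec-genVAM}

\subsection{Hypotheses on the mappings and the parameter sequences}\label{hyp}

Let $C$, $f$, $(T_n)$, $(\alpha_n)$ and $(x_n)$ be as in \eqref{genVAM}, and put $c=1-\alpha$.
We assume from now on that $(\lambda_n)\subseteq(0,\infty)$ and that
\begin{align*}
\text{(Res)}\quad & d(T_nx,T_mx)\le\left|1-\frac{\lambda_m}{\lambda_n}\right|d(x,T_nx)
   \quad\text{for all }m,n\in\N,\ x\in C;\\
\text{(H1$\alpha_n$)}\quad & \textstyle\sum\alpha_n\text{ diverges with rate }\sigma_1;\\
\text{(H4$\alpha_n$)}\quad & |\alpha_{n+1}-\alpha_n|/\alpha_n^2\to0\text{ with rate }\sigma_4;\\
\text{(H4$\lambda_n$)}\quad & \lambda_n\to\lambda>0\text{ with rate }\theta_4.
\end{align*}
The labels are those of \cite{FL}. The further condition
\[
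\text{(H3$\alpha_n$)}\quad \alpha_n\to0\text{ with rate }\sigma_3
\]
is assumed only where stated. As in \cite{FL}, it is used together with a function $h:\N\to\N$ such that
$\alpha_n\ge\frac1{h(n)+1}$ for all $n$. Unless stated otherwise, $C$ has diameter at most $M\in\N^*$.

By (Res), $d(T_nx,T_mx)\le M|1-\lambda_m/\lambda_n|\to0$ as $m,n\to\infty$. Hence $Tx=\lim T_nx$ defines a
nonexpansive mapping $T:C\to C$. Letting $n\to\infty$ in (Res) gives
\begin{equation}\label{limitT}
d(Tx,T_mx)\le\frac{|\lambda_m-\lambda|}{\lambda}\,d(x,Tx).
\end{equation}

\subsection{An auxiliary path $(y_t)$}

For $t\in(0,1]$, the mapping $S_tx=tf(x)+(1-t)Tx$ is a $(1-ct)$-contraction of $C$, by \eqref{conv}.
Let $y_t$ be its fixed point, and let $z_t(u)$ be the corresponding point when $f$ is replaced by a constant $u\in C$:
\[
y_t=tf(y_t)+(1-t)Ty_t,\qquad z_t(u)=tu+(1-t)Tz_t(u).
\]
By \eqref{conv}, $d(y_t,z_t(u))\le t\,d(f(y_t),u)+(1-t)\,d(y_t,z_t(u))$, that is,
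\begin{equation}\label{freeze}
d(y_t,z_t(u))\le d(f(y_t),u).
\end{equation}

\begin{lemma}\label{halpern}
For $u\in C$ and $0<s<t\le1$,
\[
d^2(z_s(u),z_t(u))\le d^2(u,z_s(u))-d^2(u,z_t(u)).
\]
\end{lemma}
\begin{proof}
Write $z_t,z_s$ for the two points. Take a comparison triangle $0,\xi,\zeta\in\R^2$ for $u,Tz_t,Tz_s$.
The points corresponding to $z_t,z_s$ are $a=(1-t)\xi$ and $b=(1-s)\zeta$, so
\[
|\xi-\zeta|=d(Tz_t,Tz_s)\le d(z_t,z_s)\le|a-b|.
\]
Since $(t-s)\xi=(1-s)(\xi-\zeta)-(a-b)$, the Cauchy--Schwarz inequality gives $\langle\xi,a-b\rangle\le0$.
Thus $\langle a,a-b\rangle\le0$, which is the same as $|a-b|^2\le|b|^2-|a|^2$.
Finally, $|a|=d(u,z_t)$ and $|b|=d(u,z_s)$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{partition}
Let $q\in\N^*$ and $r_l=M\alpha^l+\frac{M}{cq}$. There are partitions $\cP_0=\{(0,1]\},\cP_1,\cP_2,\ldots$
such that, for every $l\in\N$,
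\begin{enumerate}
\item $\cP_{l+1}$ is obtained by cutting each member of $\cP_l$ into at most $q^2$ intervals;
\item for every $I\in\cP_l$ there is $v\in C$ with $d(y_t,v)\le r_l$ for all $t\in I$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $l=0$ any $v\in C$ will do. Let $I\in\cP_l$ and $v$ be given, and put $u=f(v)$.
By Lemma~\ref{halpern}, $t\mapsto d^2(u,z_t(u))$ is a monotone function from $I$ to $[0,M^2]$.
Cut $[0,M^2]$ into $q^2$ disjoint intervals of length $(M/q)^2$. Their nonempty preimages cut $I$ into at most $q^2$
intervals, which we put in $\cP_{l+1}$. Let $J$ be one of them, fix $s\in J$ and set $v'=z_s(u)$.
For $t\in J$, Lemma~\ref{halpern} gives $d(z_t(u),v')\le M/q$. Hence, by \eqref{freeze},
\[
d(y_t,v')\le d(f(y_t),f(v))+\frac Mq\le\alpha r_l+\frac Mq=r_{l+1}.\qedhere
\]
\end{proof}

\subsection{The distance from $(x_n)$ to the path}

Put
\[
\Delta_n=\frac{|\lambda_n-\lambda|}{c\lambda}+\frac{|\alpha_{n+1}-\alpha_n|}{c^2\alpha_n^2}.
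\]

\begin{lemma}\label{tracking}
Let $m,l\in\N$ and suppose that $\Delta_n\le\eta$ for all $n\ge m$. Then
\[
d(x_n,y_{\alpha_n})\le M(\eta+e^{-l})\qquad\text{for all }n>\sigma_1\left(\left\lceil\frac{m+l}{c}\right\rceil\right).
\]
In particular, since $\Delta_n\to0$, we have $d(x_n,y_{\alpha_n})\to0$.
\end{lemma}
\begin{proof}
Write $d_n=d(x_n,y_{\alpha_n})$, $t=\alpha_n$ and $s=\alpha_{n+1}$. By \eqref{geo},
\[
d(y_t,y_s)\le d(S_ty_t,S_ty_s)+d(S_ty_s,S_sy_s)\le(1-ct)\,d(y_t,y_s)+M|t-s|,
\]
so $d(y_t,y_s)\le M|t-s|/(ct)$. As $d(y_t,Ty_t)\le Mt$, \eqref{conv} and \eqref{limitT} give
\[
d(x_{n+1},y_t)\le t\alpha d_n+(1-t)\big(d_n+d(T_ny_t,Ty_t)\big)\le(1-ct)d_n+Mt\,\frac{|\lambda_n-\lambda|}{\lambda}.
\]
Adding the two bounds, we get $d_{n+1}\le(1-c\alpha_n)d_n+c\alpha_nM\Delta_n$. Thus, for $n\ge m$, we have
$d_{n+1}-M\eta\le(1-c\alpha_n)(d_n-M\eta)$, and so
\[
d_n-M\eta\le M\prod_{i=m}^{n-1}(1-c\alpha_i)\le M\exp\Big(-c\sum_{i=m}^{n-1}\alpha_i\Big).
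\]
For $n$ as in the statement, $\sum_{i<n}\alpha_i\ge(m+l)/c$. Since all $\alpha_i\le1$, this implies $n\ge m$ and
$c\sum_{i=m}^{n-1}\alpha_i\ge l$.
\end{proof}

\section{Rates of metastability and strong convergence}\label{sec-meta}

The assumptions of Subsection~\ref{hyp} remain in force.

\begin{theorem}\label{main}
Suppose that $(\alpha_n)$ is nonincreasing or that (H3$\alpha_n$) holds. Put $\rho(n)=n$ in the first case and
$\rho(n)=\max\{n,\sigma_3(h^+(n))\}$ in the second.

Then $(x_n)$ is Cauchy, and a rate of metastability is
\[
\Theta(k,g)=(\rho\circ\tilde g)^{(K)}(N_0),
\]
where $A=8M(k+1)$, $L$ is the least positive integer with $\alpha^L\le1/A$, and
\[
K=\left\lceil\frac Ac\right\rceil^{2L},\quad
m=\max\left\{\theta_4\left(\left\lceil\frac{2A}{c\lambda}\right\rceil\right),
\sigma_4\left(\left\lceil\frac{2A}{c^2}\right\rceil\right)\right\},\quad
N_0=\sigma_1\left(\left\lceil\frac{m+\lceil\ln A\rceil}{c}\right\rceil\right)+1.
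\]
\end{theorem}
\begin{proof}
We have $\Delta_n\le1/A$ for $n\ge m$, so Lemma~\ref{tracking} gives $d(x_n,y_{\alpha_n})\le2M/A$ for $n\ge N_0$.
Apply Proposition~\ref{partition} with $q=\lceil A/c\rceil$. Then $\cP_L$ has at most $K$ members and $r_L\le2M/A$.

Let $N_{i+1}=\rho(\tilde g(N_i))$ and $W_i=[N_i;\tilde g(N_i)]$. The sequence $(N_i)$ is nondecreasing and,
by the choice of $\rho$, $W_i\prec W_{i+1}$. By Lemma~\ref{count}, some $W_i$ with $i<K$ is $\cP_L$-homogeneous.
The points $x_n$ with $n\in W_i$ therefore lie in one ball of radius $4M/A=\frac1{2(k+1)}$, and
$N_i\le N_K=\Theta(k,g)$.
\end{proof}

\begin{remark}
For nonincreasing $(\alpha_n)$ the proof also bounds the number of fluctuations, which is in general more
information than a rate of metastability (see \cite{KS}). Indeed, if $N_0\le i_1<j_1\le\dots\le i_K<j_K$, then
Lemma~\ref{count} applies to the sets $\{i_l,j_l\}$, so $d(x_{i_l},x_{j_l})\le\frac1{k+1}$ for some $l$.
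\end{remark}

\begin{corollary}\label{unbounded}
Instead of assuming that $C$ is bounded, suppose that the $T_n$ have a common fixed point $p$. Let $R\in\N^*$ satisfy
$R\ge\max\{d(x_0,p),\,d(f(p),p)/c\}$. Then Theorem~\ref{main} holds with $M=2R$.
\end{corollary}
\begin{proof}
The set $C_R=\{x\in C\mid d(x,p)\le R\}$ is closed and convex, contains $x_0$ and is invariant under every $T_n$.
It is invariant under $f$, as $d(f(x),p)\le\alpha R+cR=R$ for $x\in C_R$. Replace $C$ by $C_R$.
\end{proof}

For $u\in C$, let $(w_n(u))$ be the abstract HPPA given by $w_0(u)=u$ and
$w_{n+1}(u)=\alpha_nu+(1-\alpha_n)T_nw_n(u)$. The next result is \cite[Theorem 5.6]{FL}; note that the
qualitative conditions on the parameters assumed there always admit rates.

\begin{theorem}
Let $C$ be possibly unbounded. Suppose that the $T_n$ have a common fixed point and that $\alpha_n\to0$.
Then $Q(u)=\lim w_n(u)$ exists for all $u\in C$, the mapping $Q\circ f$ has exactly one fixed point, and
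$(x_n)$ converges to it.
\end{theorem}
\begin{proof}
By Corollary~\ref{unbounded}, the limits $\bar x=\lim x_n$ and $Q(u)$ exist. Given $u,u'\in C$, work in a set $C_R$
large enough to contain them. By Lemma~\ref{tracking}, $y_{\alpha_n}\to\bar x$ and $z_{\alpha_n}(u)\to Q(u)$.
Passing to the limit in \eqref{freeze}, we get
\[
d(\bar x,Q(u))\le d(f(\bar x),u).
\]
For $u=f(\bar x)$ this says that $\bar x=Q(f(\bar x))$. The same inequality for the iteration $(w_n(u'))$ reads
$d(Q(u'),Q(u))\le d(u',u)$. Hence $Q\circ f$ is a contraction and has no other fixed point.
\end{proof}

\subsection{The rates of Firmino and Leu\c{s}tean}\label{original}

Nothing above depends on this subsection. Its purpose is to show that the particular formulas stated in \cite{FL}
are also rates, because they too leave room for the counting in Lemma~\ref{count}.

Let $(\alpha_n)$ be as in Theorem~\ref{main}. For $B,R\in\N^*$, the functions defined in \cite{FL} are
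\begin{align*}
\psi^*(k)&=\max\{\theta_4(\lceil4R(k+1)/\lambda\rceil-1),\ \sigma_4(4R(k+1)-1)\},\\
\Sigma^*(k)&=\sigma_1\big(\psi^*(2k+1)+\lceil\ln(4R(k+1))\rceil\big)+1,\\
\Omega^*(k,g)&=\begin{cases}
\tilde g^{(B^2(k+1)^2)}(0)&\text{in the nonincreasing case},\\
\sigma_3^+\big(g_h^{(4B^2(k+1)^2)}(0)\big),\text{ where }g_h=h^+\circ\tilde g\circ\sigma_3,&\text{under (H3$\alpha_n$)},
\end{cases}\\
\Phi^*(k,g)&=\max\{\Sigma^*(3k+2),\Omega^*(3k+2,H)\},\quad\text{where }\tilde H(n)=\tilde g(\max\{\Sigma^*(3k+2),n\}).
\end{align*}

\begin{lemma}\label{room}
Let $k\in\N$, $g:\N\to\N$ and $\nu=9B^2(k+1)^2$. If $\cP$ has at most $\nu+1$ members, then $[N;\tilde g(N)]$ is
$\cP$-homogeneous for some $N\in[\Sigma^*(3k+2);\Phi^*(k,g)]$.
\end{lemma}
\begin{proof}
For $i\in[0;\nu]$, put $m_i=\tilde H^{(i)}(0)$ in the nonincreasing case and $m_i=\sigma_3(H_h^{(i)}(0))$ under
(H3$\alpha_n$). Then $m_i\le\Omega^*(3k+2,H)$; in the second case this uses $H_h(n)\ge h(\sigma_3(n))\ge n$.
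The sets $[m_i;\tilde H(m_i)]$ form a $\prec$-chain, so one of them is homogeneous by Lemma~\ref{count}.
For this $i$, take $N=\max\{\Sigma^*(3k+2),m_i\}$.
\end{proof}

This gives \cite[Theorem 5.2]{FL}, which states that $\Phi^*$ is a rate of metastability when $f\equiv u$, $c=1$,
$R$ is as in Corollary~\ref{unbounded} and $B\ge\sup_n d(u,z_{\alpha_n}(u))$. Indeed, Lemma~\ref{tracking} with $M=2R$
yields $d(x_n,z_{\alpha_n}(u))\le\frac1{3(k+1)}$ for $n\ge\Sigma^*(3k+2)$. Apply Lemma~\ref{room} to the partition
into level sets of $t\mapsto\min\{\nu,\lfloor9(k+1)^2d^2(u,z_t(u))\rfloor\}$. By Lemma~\ref{halpern}, the points
$z_{\alpha_n}(u)$ with $n$ in a homogeneous set are within $\frac1{3(k+1)}$ of each other.

Return now to a general $f$ and a set $C$ of diameter at most $M$, and let $R=M\le B$. Given $k$ and $g$, put
\[
\varepsilon=\frac1{k+1},\qquad k_0=\left\lceil\frac{18}{\varepsilon c^2}\right\rceil-1,\qquad
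\Lambda=\left\lceil\log_\alpha\frac{\varepsilon c}{18M}\right\rceil\quad(\text{any }\Lambda\in\N\text{ if }\alpha=0).
\]
For $G:\N\to\N$ write $G_i(j)=i+G(i+j)$, and define, for $l\in[0;\Lambda]$,
\begin{align*}
\beta(n)&=\sigma_1^+\left(\left\lceil\frac{n+\lceil\ln(6M/\varepsilon)\rceil}{c}\right\rceil\right)+1,
& D(G,n)&=\max_{i\le n}\big(i+\Phi^*(k_0,G_i)\big),\\
F^0&=\tilde g\circ\beta, & F^{l+1}(n)&=\max\{F^0(n),D(F^l,n)\},\\
\Psi^0&=0, & \Psi^{l+1}&=D(F^{\Lambda-l},\Psi^l).
\end{align*}
The rate in \cite[Theorem 5.4]{FL} is $\Omega(k,g)=\beta(\Psi^{\Lambda+1})$.

\begin{proposition}
$\Omega$ is a rate of metastability of $(x_n)$.
\end{proposition}
\begin{proof}
Since all $\alpha_i\le1$, we have $\sigma_1(n)+1\ge n$. Hence $F^l(n)\ge\beta(n)\ge n$ and
$\Sigma^*(3k_0+2)\ge\psi^*(6k_0+5)$. Apply Proposition~\ref{partition} with $q=M(k_0+1)$, so that
$r_{\Lambda+1}\le\varepsilon/9$. Starting from $n_0=0$, we find for each $l\le\Lambda+1$ an $n_l\le\Psi^l$ such that
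$[n_l;F^{\Lambda+1-l}(n_l)]$ is $\cP_l$-homogeneous.

Let $n_l$ be given, with $l\le\Lambda$. Let $I\in\cP_l$ contain $\alpha_{n_l}$ and put $G=F^{\Lambda-l}$.
The members of $\cP_{l+1}$ inside $I$ and the components of $(0,1]\setminus I$ form a partition $\cP$ with at most
$q^2+2$ members. Let $N$ be given by Lemma~\ref{room} for $k_0$, $G_{n_l}$ and $\cP$, and put $n_{l+1}=n_l+N$.
Then $[n_{l+1};G(n_{l+1})]\subseteq[N;N+G_{n_l}(N)]$ is $\cP$-homogeneous, and
\[
n_l\le n_{l+1}\le D(G,n_l)\le\min\{F^{\Lambda+1-l}(n_l),\Psi^{l+1}\}.
\]
In particular $\alpha_{n_{l+1}}\in I$, so $[n_{l+1};G(n_{l+1})]$ is $\cP_{l+1}$-homogeneous.

Finally, let $m=n_{\Lambda+1}$ and $N'=\beta(m)\le\Omega(k,g)$. The set $[N';\tilde g(N')]\subseteq[m;F^0(m)]$ is
$\cP_{\Lambda+1}$-homogeneous. By construction $m\ge\Sigma^*(3k_0+2)$, so
$\Delta_n\le\frac1{12Mc^2(k_0+1)}\le\frac{\varepsilon}{216M}$ for $n\ge m$. By Lemma~\ref{tracking}, the points $x_n$
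with $n\in[N';\tilde g(N')]$ lie in one ball of radius
$\frac{\varepsilon}{216}+\frac\varepsilon6+\frac\varepsilon9<\frac\varepsilon2$.
\end{proof}

\subsection{An example}

The parameters $\alpha_n=(n+2)^{-3/4}$ and $\lambda_n=1+\frac{(-1)^n}{n+1}$ from \cite[Section 5]{LP} satisfy
our hypotheses with $\lambda=1$, $\theta_4(k)=k$, $\sigma_1(k)=(k+1)^4$ and $\sigma_4(k)=(k+1)^4+1$.
For $\alpha=\frac12$ and $A=8M(k+1)$, Theorem~\ref{main} gives the rate $\tilde g^{(K)}(N_0)$ with
\[
K=(2A)^{2\lceil\log_2A\rceil},\qquad N_0=\big(2(8A+1)^4+2\lceil\ln A\rceil+3\big)^4+1.
\]

\end{document}
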